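# Each Round of Bayesian Group Decision Making Adds One Level of the Counting Hierarchy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian agents on a network receive private signals about a binary state, and then repeatedly act and observe their neighbors. Computing their actions is known to be NP-hard at time two, and PSPACE-hard when actions are binary and time is unbounded. We determine the exact complexity. Fix any prior, any distribution of i.i.d. binary signals, and any utility function. Either the agents ignore their signals, or the decision at time $t\ge2$ is complete for level $t-1$ of the counting hierarchy. We also determine the complexity of approximating beliefs at each fixed time. When $t$ is part of the input, both problems are PSPACE-complete, even if the belief is promised to be exponentially close to certainty. This settles the case of agents who announce their exact beliefs, which was left open by Hązła, Jadbabaie, Mossel and Rahimian.

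**Key words:** observational learning, Bayesian decision theory, counting hierarchy, revealed beliefs.

## 1. Introduction

A committee member who hears a colleague's opinion has to ask what evidence could have produced it. If the colleague has been listening to others, then that opinion is already the answer to a question of the same kind. Each round of discussion adds a layer of inference, and it is natural to ask what each layer costs.

The study of rational opinion exchange goes back to Aumann (1976) and Geanakoplos and Polemarchakis (1982). Gale and Kariv (2003) studied repeated actions on a network. Hązła et al. (2021) proved that the agents' computations in that model are NP-hard at time two, even approximately. Their result covers agents who vote for the more likely state (*binary actions*) and agents who announce their posteriors (*revealed beliefs*). In a follow-up paper, Hązła et al. (2019) proved PSPACE-hardness for binary actions when time is unbounded.

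These results leave three questions. How hard is a given round? Is the exchange of exact beliefs as hard as voting? Does hardness depend on the choice of utilities and signals? We answer all three for binary states and signals.

### 1.1. Our contributions

We fix the prior, the utility function and one signal distribution shared by all agents. If the two signal values lead to the same initial action, nobody ever learns anything from a neighbor. In every other case the complexity is as follows, where $\mathsf C_k\mathsf P$ is level $k$ of the counting hierarchy.

| Time | Deciding the action | Approximating the belief |
|---|---|---|
| $t=2$ | $\mathsf{PP}$-complete | $\mathsf{PostBPP}$-complete |
| fixed $t\ge2$ | $\mathsf C_{t-1}\mathsf P$-complete | $\mathsf{PostBPP}^{\mathsf C_{t-2}\mathsf P}$-complete |
| $t$ in the input | PSPACE-complete | PSPACE-complete |

In the last row it is hard even to tell which state has posterior probability $1-\exp(-\Omega(n))$, where $n$ is the number of agents. For revealed beliefs, the table also holds on connected undirected networks with i.i.d. signals.

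Section 2 describes the model. Section 3 states the results and sketches the reductions, and Section 4 proves the upper bounds. The appendices give the reductions in full.

### 1.2. Related work

The closest work is Hązła et al. (2019). For binary actions, they prove hardness of approximation for level $k$ of the polynomial hierarchy at time $2k$. A version of their reduction uses at most fifty signal distributions. Our approximation problem at time three is already hard for $\mathsf{NP}^{\mathsf{PP}}$, which contains the whole polynomial hierarchy (Toda 1991).

For revealed beliefs, they prove #P-hardness of exact computation. They suspect that the two models have similar power, and explain in their Section 2.3 why their induction fails: an exact belief discloses a number of satisfying assignments, which the reduction cannot compute. Our main step removes this obstacle.

We borrow several devices from these two papers. They include representing a variable by two agents, testing a count with two thresholds, canceling unwanted evidence with auxiliary signals, and arranging agents in layers. Guessing a count and then testing it for equality is a standard idea in counting complexity (Torán 1991). That agents can convey information by repeating an unchanged opinion was shown by Geanakoplos and Polemarchakis (1982).

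Liu (2026) proves a dichotomy over utility functions for a single decision maker whose signal is generated by an arbitrary circuit. Optimal choice there is PP-hard unless some action is dominant. Like that proof, ours places beliefs next to a decision boundary. Úradník et al. (2025) prove hardness of a different task, choosing the order in which agents act. Efficient algorithms are known for trees (Kanoria and Tamuz 2013) and for Gaussian signals (Mossel et al. 2016).

## 2. The Bayesian Group Decision Model

There are $n$ agents on a directed graph $\mathcal G$. Agent $i$ observes the agents in her neighborhood $\mathcal N_i$, which includes herself. We disregard these self-observations when describing graphs. The state $\theta\in\{0,1\}$ has prior odds $\omega>0$ in favor of $1$. Given $\theta$, the signals $s_i\in\{0,1\}$ are i.i.d. with law $\mathbb P_\theta$, where $0<\mathbb P_0(1)<\mathbb P_1(1)<1$.

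At time $t=0,1,\dots$, the history $h_{i,t}$ of agent $i$ consists of $s_i$ and the actions $a_{j,\tau}$ with $j\in\mathcal N_i$ and $\tau<t$. Her posterior is $\mu_{i,t}$, and her *odds* are $o_{i,t}=\mu_{i,t}(1)/\mu_{i,t}(0)$. She takes the action that maximizes the posterior expectation of a utility $u(a,\theta)$, with ties broken by a fixed order. All of this is common knowledge.

Thus $a_{i,t}=\alpha(o_{i,t})$ for an *action rule* $\alpha$. We call $(\omega,\mathbb P_0,\mathbb P_1,u)$ the *environment* and keep it fixed. We assume that the prior and signal probabilities are rational, and that $\alpha$ is well defined and computable in polynomial time on rational odds, with one encoding per action. Constants in $O(\cdot)$ depend only on the environment.

### 2.1. Utility Functions

Write
$$L_1=\frac{\mathbb P_1(1)}{\mathbb P_0(1)}>1,\qquad L_0=\frac{\mathbb P_1(0)}{\mathbb P_0(0)}<1,\qquad \Lambda=\frac{L_1}{L_0}.$$

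**Definition 1 (Responsiveness).** An environment is *responsive* if $\alpha(\omega L_0)\ne\alpha(\omega L_1)$, that is, if actions at time zero reveal signals.

The binary action model has $\omega=1$ and $\alpha(o)=\mathbf 1\{o>1\}$. The revealed belief model, which arises from quadratic loss, has $\alpha(o)=o/(1+o)$. Both are responsive for every signal distribution above.

**Fact 1.** The odds at which a given action is chosen form an interval.

Indeed, the beliefs at which an action is chosen are defined by weak and strict inequalities between affine functions. So the actions in use are linearly ordered, and we can speak of one being *higher* than another.

### 2.2. Computational Problems

**Problem 1 (GROUP-DECISION).** Given $\mathcal G$, $i$, $t$, $h_{i,t}$ and a rational benchmark $c>0$, decide whether $a_{i,t}$ is higher than $\alpha(c)$, that is, whether $o_{i,t}>c$ and $\alpha(o_{i,t})\ne\alpha(c)$. Histories of probability zero are NO instances.

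For binary actions and $c\le1$, this asks whether $a_{i,t}=1$. For revealed beliefs, it asks whether $o_{i,t}>c$.

**Problem 2 (GAP-BELIEF$(\delta)$).** Given $\mathcal G$, $i$, $t$ and a history $h_{i,t}$ of positive probability, distinguish between $\mu_{i,t}(0)\le\delta$ and $\mu_{i,t}(1)\le\delta$.

To define the complexity classes, consider a probabilistic polynomial-time machine with outputs in $\{0,1,\bot\}$. Let $q_b$ be the probability of output $b$.

- For $\mathsf{NP}$, the YES instances are those with $q_1>0$.
- For $\mathsf{PP}$, they are those with $q_1>q_0$.
- For $\mathsf{PostBPP}$, the correct answer $b$ must satisfy $q_b>0$ and $q_b\ge2q_{1-b}$. This is the class $\mathsf{BPP}_{\rm path}$ of Han et al. (1997), which we treat as a class of promise problems.

The counting hierarchy (Wagner 1986, Torán 1991) is given by $\mathsf C_0\mathsf P=\mathsf P$ and $\mathsf C_{k+1}\mathsf P=\mathsf{PP}^{\mathsf C_k\mathsf P}$. All our reductions are polynomial-time many-one reductions.

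## 3. Hardness of Bayesian Decisions

**Theorem 1 (Actions).** *If the environment is not responsive, all agents take the same action at all times. If it is responsive, then GROUP-DECISION is $\mathsf C_{t-1}\mathsf P$-complete at every fixed time $t\ge2$, and PSPACE-complete when $t$ is part of the input.*

*Proof sketch.* The first statement follows by induction on time, since constant actions carry no information. The upper bounds are in Section 4, and Appendices A–C contain the reduction.

Actions at times zero and one can certify that certain hidden signals form a computation of a Boolean circuit. An agent who sees this certificate and some of the wires has to sum over the inputs she does not see. We use this to evaluate nested sums $S_1,\dots,S_K$, where the terms of $S_k$ depend on values of $S_{k-1}$.

No agent announces $S_k$. Instead, the inputs of the circuit include a *guess* $g_k$. Two *testers* see the guess, and their odds at time $k+1$ are increasing functions of $S_k-g_k$. We calibrate them so that they take a prescribed pair of actions exactly when the guess is correct. Later agents see that pair of actions but not the guess. They learn that $g_k=S_k$ without learning either number. The circuit can then use $g_k$ in place of $S_k$ in the next sum.

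The testers must not leak information before their turn. We ensure this by multiplying the variable part of each term by a sign that is uniformly random until the previous guess has been certified. In the resulting history, every tester repeats one action from time two onward, and each round of repetition certifies one more sum. The final agent evaluates one further sum at time $K+2$. ∎

**Theorem 2 (Approximating Beliefs).** *For every responsive environment there is $\eta>0$ such that the following hold, with $\delta_n=\min\{1/3,\exp(-\eta n)\}$.*

*(a) At every fixed time $t\ge2$, GAP-BELIEF$(1/3)$ is $\mathsf{PostBPP}^{\mathsf C_{t-2}\mathsf P}$-complete.*

*(b) At every fixed time $t\ge2$, GAP-BELIEF$(\delta_n)$ is $\mathsf{NP}^{\mathsf C_{t-2}\mathsf P}$-hard.*

*(c) When $t$ is part of the input, GAP-BELIEF$(\delta_n)$ is PSPACE-complete.*

*Proof sketch.* We use the same network. Given the certificate, the state is correlated with the circuit only through one input bit. A constant fraction of all agents hold copies of this bit, so learning it amounts to learning the state with exponentially small error. Appendix C weights the last sum so that the bit almost certainly equals the answer. ∎

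**Remark 1.** The case $t=2$ of Theorem 2(b) gives the two NP-hardness theorems of Hązła et al. (2021), now for every responsive environment. By Theorem 1, for $t\ge2$ the decision at time $t+1$ does not reduce to the decision at time $t$ unless the counting hierarchy collapses.

### 3.1. Directed Links

The networks in these reductions are directed and acyclic. Appendix D removes the directions.

**Theorem 3 (Undirected Networks).** *The hardness statements of Theorems 1 and 2 hold on undirected networks, with $\delta_n=\min\{1/3,\exp(-\eta n/t^2)\}$ for some $\eta>0$, in each of these settings:*

*(a) any responsive environment, if some agents are allowed to receive no signal;*

*(b) the revealed belief model, on a connected network with i.i.d. signals for all agents.*

### 3.2. Worst-Case Histories

As in Hązła et al. (2019, 2021), the hard histories have exponentially small probability. We make no claim about typical signals.

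## 4. Algorithms for Bayesian Choice

The upper bounds come from counting the oracle levels in the recursive elimination of impossible signals of Hązła et al. (2021). They already note that this algorithm runs in polynomial space.

**Theorem 4 (Upper Bounds).** *At every fixed time $t\ge2$, GROUP-DECISION is in $\mathsf C_{t-1}\mathsf P$ and GAP-BELIEF$(1/3)$ is in $\mathsf{PostBPP}^{\mathsf C_{t-2}\mathsf P}$. With $t$ in the input, both are in PSPACE. This remains true if some agents receive no signal.*

*Proof.* Let $V_\theta$ be the sum of $\Pr(\theta,s)$ over the signal profiles $s$ that produce $h_{i,t}$, multiplied by a common denominator $V$ of all the numbers $\Pr(\theta,s)$. We can take $V$ to have polynomially many bits. For a possible history, $V_0,V_1\in\{1,\dots,V\}$ and $o_{i,t}=V_1/V_0$. For an impossible one, both vanish.

We show by induction that, for $t\ge1$, actions up to time $t$ can be computed from $s$ in polynomial time with a $\mathsf C_{t-1}\mathsf P$ oracle. Times zero and one require only multiplying likelihood ratios. For $t\ge2$, the hypothesis lets us test whether $s$ produces $h_{i,t}$ with a $\mathsf C_{t-2}\mathsf P$ oracle. Hence $V_0,V_1\in\#\mathsf P^{\mathsf C_{t-2}\mathsf P}$. A $\mathsf C_{t-1}\mathsf P$ oracle therefore suffices to compute them, which completes the induction. It also follows that testing $V_1>c^*V_0$ for a given rational $c^*$ is in $\mathsf C_{t-1}\mathsf P$.

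GROUP-DECISION reduces to such a test. The set $\mathcal U=\{o>c:\alpha(o)\neq\alpha(c)\}$ is upward closed by Fact 1. If $V\notin\mathcal U$, answer NO. Otherwise bisection gives $c'\notin\mathcal U$ and $c''\in\mathcal U$ with $c''-c'<V^{-2}$. The interval $(c',c'']$ contains at most one fraction with denominator at most $V$, and continued fractions find it. Put $c^*=c'$ if this fraction exists and lies in $\mathcal U$, and $c^*=c''$ otherwise.

For GAP-BELIEF, sample $(\theta,s)$. Output $\theta$ if $s$ produces the history, and $\bot$ otherwise. To sample with fair coins, put all prior and signal probabilities over one denominator, draw integers below a power of two, and output $\bot$ on overflow. Then $q_1/q_0=o_{i,t}$.

Finally, evaluating the sums recursively takes depth $t$ and polynomial space per level. The history has length at least $t$, so the total space is polynomial. ∎

## 5. Conclusions, Open Problems, and Future Directions

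With binary states and signals, the worst-case complexity of Bayesian opinion exchange is governed by the number of rounds. It does not depend on the prior, the signal distribution or the utility, provided that agents respond to their signals.

Two extensions remain. Theorem 3(b) uses exact beliefs, and we have not proved it for other utilities. It would also be interesting to extend the dichotomy to larger state and signal spaces, where an initial action may reveal only part of a signal.

## Appendix A: Certifying Circuits

In all appendices the environment is responsive.

**Lemma 1 (Bracketing).** *Let $(c_j)$ be strictly increasing odds indexed by an interval of integers. Call $j$ a* switch *if $\alpha(c_j)\ne\alpha(c_{j+1})$.*

*(a) If $c_j\le\omega L_0$ and $c_{j'}\ge\omega L_1$, then bisection finds a switch in $[j,j')$.*

*(b) Let $j$ be a switch, and let $j+\Delta$ and $j+1+\Delta$ be indices. Then $\alpha(c_{j+\varepsilon+\Delta})=\alpha(c_{j+\varepsilon})$ holds for both $\varepsilon=0$ and $\varepsilon=1$ if and only if $\Delta=0$.*

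*Proof.* (a) Fact 1 and responsiveness give $\alpha(c_j)\ne\alpha(c_{j'})$. Bisection maintains two endpoints with different actions.

(b) If $\Delta\ge1$, then $c_j<c_{j+1}\le c_{j+\Delta}$, so the equality for $\varepsilon=0$ contradicts Fact 1. If $\Delta\le-1$, then $c_{j+1+\Delta}\le c_j<c_{j+1}$, so the equality for $\varepsilon=1$ does. ∎

**Lemma 2 (Circuits).** *Let $\Gamma$ be a Boolean circuit of size $|\Gamma|$, counting inputs, with a distinguished input bit $z$. Let $r\ge1$. In time polynomial in $|\Gamma|+r$ one can construct an acyclic network of $O(|\Gamma|+r)$ agents, each either* hidden *or* public, *with an event $\mathcal E$ as follows.*

*(a) Each wire is represented by a pair of hidden agents. The profiles in $\mathcal E$ correspond bijectively to assignments of the inputs of $\Gamma$. In such a profile, a wire with value $b$ has signals $(b,1-b)$, and the public agents have prescribed signals.*

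*(b) Each public agent has an efficiently computable sequence of actions, her* script. *On $\mathcal E$, all public agents follow their scripts forever. Off $\mathcal E$, one of them deviates at time zero or one.*

*(c) The joint probability of $\theta$ and a profile in $\mathcal E$ is $\beta_\theta\,\mathbb P_\theta(z)^r$. Here $\beta_0,\beta_1$ are efficiently computable, do not depend on the assignment, and satisfy $1\le\beta_1/\beta_0\le\Lambda$.*

*Proof.* **Constraints.** Hidden agents observe nobody, and we identify them with their signals. Every constraint will say that exactly one agent in a set of two or three has signal $1$.

Each pair $(w,\bar w)$ has the constraint $w+\bar w=1$. We may assume that $\Gamma$ consists of NOT and AND gates. A NOT gate exchanges the two members of a pair. For an AND gate with inputs $w,w'$, introduce four pairs with first members $y_{11},y_{10},y_{01},y_{00}$, and require
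$$y_{11}+y_{10}+\bar w=1,\qquad y_{11}+y_{01}+\bar w'=1,\qquad y_{01}+y_{00}+w=1.$$
In each of the four cases, the unique solution has $y_{ww'}=1$ and the other three equal to zero. So $y_{11}$ is the output. Finally, add hidden agents $z_1,\dots,z_r$ with constraints $z_j+\bar z=1$. Every input assignment extends uniquely to a solution of all constraints.

**Checking a constraint.** Choose a constant $M$ so large that the odds $c_j=\omega L_1^jL_0^{M-j}$ satisfy $c_1\le\omega L_0$ and $c_{M-3}\ge\omega L_1$. By Lemma 1(a), there is a switch $j$ with $1\le j\le M-4$.

For each constraint, on a set $T$, and each $\varepsilon\in\{0,1\}$, add a public *checker*. She observes $T$ and $M-|T|-1$ new public agents who observe nobody. Prescribe signal $1$ for $j+\varepsilon-1$ of these new agents. Prescribe signal $0$ for the others and for the checker. The bounds on $j$ make this possible.

Under the prescribed signals, her odds at all times $\tau\ge1$ are $c_{j+\varepsilon+\Delta}$, where $\Delta=\sum_{w\in T}w-1$. Her script is the action for signal $0$, followed by $\alpha(c_{j+\varepsilon})$ forever. The script of any other public agent repeats the action for her prescribed signal.

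Let $\mathcal E$ be the event that all public signals are as prescribed and all constraints hold. Then (a) holds. Actions at time zero reveal the public signals, so Lemma 1(b) gives (b).

**Balancing.** On $\mathcal E$, each pair contributes the factor $\mathbb P_\theta(0)\mathbb P_\theta(1)$ whatever its value. The agents $z_j$ contribute $\mathbb P_\theta(z)^r$. This gives the form in (c), where $\beta_1/\beta_0$ is $\omega$ times $O(|\Gamma|+r)$ factors from $\{L_0,L_1\}$.

Add $O(|\Gamma|+r)$ isolated public agents, enough that prescribing all zeros makes this ratio at most $1$ and prescribing all ones makes it at least $1$. Changing one prescribed signal from $0$ to $1$ multiplies the ratio by $\Lambda$. Some prescription therefore puts it in $[1,\Lambda]$. ∎

## Appendix B: Evaluating Nested Sums

### B.1. Towers

**Definition 2 (Tower).** A *tower of height $K\ge0$* consists of integers $\ell\ge m\ge1$ and circuits $F_1,\dots,F_K,\Phi$. It has blocks of variables $x_1,\dots,x_{K+1}\in\{0,1\}^m$. The circuit $F_k$ takes an $\ell$-bit integer and $x_{\ge k}=(x_k,\dots,x_{K+1})$, and returns an integer in $[0,2^{\ell-m})$. Put
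$$S_0=0,\qquad S_k(x_{>k})=\sum_{x_k\in\{0,1\}^m}F_k\big(S_{k-1}(x_{\ge k}),x_{\ge k}\big)\in[0,2^\ell).$$
The circuit $\Phi$ has outputs in $\{0,1,\bot\}$. For each output $\phi$, put
$$Z_\phi=\#\{x_{K+1}:\Phi(S_K(x_{K+1}),x_{K+1})=\phi\}.$$
Thus $Z_0+Z_1+Z_\bot=2^m$.

**Lemma 3 (Normal Form).** *(a) Fix $K\ge0$ and a machine as in Section 2.2 with an oracle in $\mathsf C_K\mathsf P$. From its input one can compute in polynomial time a tower of height $K$ such that $(Z_0,Z_1)$ is a positive multiple of $(q_0,q_1)$.*

*(b) From a quantified Boolean formula one can compute in polynomial time a tower with $Z_b=2^m$, where $b$ is the truth value of the formula.*

*Proof.* (a) If $K=0$, let $x_1$ be the random tape and let $\Phi$ simulate the machine.

For $K\ge1$, we use the quantifier characterization of the counting hierarchy (Torán 1991; see also Allender and Wagner 1990). For each $Y\in\mathsf C_K\mathsf P$ there is a polynomial-time predicate $\Pi$ such that
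$$y\in Y\iff \mathrm{Maj}\,x_K\cdots\mathrm{Maj}\,x_1\ \Pi(y,x_1,\dots,x_K).$$
Here the blocks have polynomial length, and Maj means "for more than half". Adding ignored bits to a block does not change the truth value.

Let $Y$ be the oracle. We may assume that the machine uses a fixed number of random bits and makes a fixed number $Q$ of queries on the given input. Let $x_{K+1}$ encode a random tape and a list $y_1,\dots,y_Q$ of possible queries, with exactly one code for each tape and list. Choose $m$ large enough for these codes and for the quantified blocks.

Write integers with $Q$ digits in base $2^{m+1}$, and put $\ell=Q(m+1)+m$. Digit $j$ of $F_1$ is $\Pi(y_j,x_1,\dots,x_K)$, or zero if $x_{K+1}$ is not a code. For $k\ge2$, digit $j$ of $F_k$ indicates whether digit $j$ of its first argument exceeds $2^{m-1}$. The sums produce no carries. Hence digit $j$ of $S_K$ exceeds $2^{m-1}$ exactly when $y_j\in Y$.

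The circuit $\Phi$ runs the machine on the encoded tape with these answers. It returns $\bot$ if $x_{K+1}$ is not a code or if a query differs from the listed one. Otherwise it returns the machine's output. For each tape, exactly one list passes this check.

(b) Number the variables $x_1,\dots,x_K$ from the innermost quantifier outward, and take $m=1$ and $\ell=2$. Let $F_1$ evaluate the quantifier-free part. Let $F_{k+1}$, or $\Phi$ if $k=K$, indicate whether its first argument is at least $1$ when $x_k$ is existential, and at least $2$ when $x_k$ is universal. The block $x_{K+1}$ is ignored. ∎

### B.2. The Network

Put $\gamma=\max\{L_0,1/L_1\}<1$ and $\kappa=\Lambda^{2K+2}$.

**Proposition 1 (Simulation).** *Suppose we are given a tower of height $K$ and an integer $r$ that exceeds a suitable fixed polynomial in the size of the tower. In time polynomial in $r$ one can construct an acyclic network with $O(r)$ agents, an agent $i$, and a strictly increasing fractional linear function $\Psi:(0,\infty)\to(0,\infty)$ with rational coefficients, as follows.*

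*(a) For all $\rho>0$,*
$$\Psi(\rho)\le2\kappa(\rho+\gamma^r),\qquad 1/\Psi(\rho)\le2\kappa(1/\rho+\gamma^r).\tag{1}$$

*(b) Given any table of integers $H_z(\phi)\in[1,2^{3r})$, where $z\in\{0,1\}$ and $\phi\in\{0,1,\bot\}$, one can efficiently compute a history $h_{i,K+2}$ of positive probability at which*
$$o_{i,K+2}=\Psi(\rho_H),\qquad \rho_H=\frac{\sum_\phi Z_\phi H_1(\phi)}{\sum_\phi Z_\phi H_0(\phi)}.\tag{2}$$

*(c) One can efficiently compute integers $A,B\in(2^m,2^r)$ with $\alpha(\Psi(A/B))\ne\alpha(\Psi((A+1)/B))$.*

The proof occupies the rest of this appendix. Set
$$D=\big\lceil4\kappa\max\{1,\ 1/(\omega L_0),\ \omega L_1\}\big\rceil,\qquad B=2^{\ell+1}D,\qquad R_z=\lceil-r\log_2\mathbb P_z(z)\rceil\quad(z=0,1).$$
Since $D$ has $O(K+1)$ bits, we may assume that $\gamma^r\le1/D$ and $2BD<2^r$.

There will be a committee of $2K+1$ *members*. Level $k\le K$ consists of two *testers*, $(k,0)$ and $(k,1)$. Level $K+1$ consists of agent $i$.

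**The circuit.** The inputs of $\Gamma$ are:

- the blocks $x_1,\dots,x_{K+1}$;
- integer *guesses* $g_1,\dots,g_K\in[0,2^{\ell+1})$;
- the bit $z$, and an integer $e$ with $\max\{R_0,R_1\}$ bits;
- an integer *dial* $d_v$ for each member $v$, with $\lceil\log_2(2BD)\rceil$ bits for a tester and $3r$ bits for $i$;
- *parameters*: integers $A_1,\dots,A_K$ with $\lceil\log_2(BD)\rceil$ bits each, and the six entries of $H$ with $3r$ bits each.

Guess $k$ is *correct* if $g_k=S_k(x_{>k})$. Put $g_0=0$. Let $\hat g_k=g_k\bmod2^\ell$, and let $\sigma_k$ be $+1$ if $g_k<2^\ell$ and $-1$ otherwise. A correct guess has $\sigma_k=+1$ and $\hat g_k=S_k$.

Each member has two weights, which are functions of $(x,g)$ and the parameters:
$$W_{(k,\varepsilon)}(0)=B,\qquad W_{(k,\varepsilon)}(1)=A_k+\varepsilon+\sigma_{k-1}\big(2^mF_k(\hat g_{k-1},x_{\ge k})-g_k\big),\tag{3}$$
$$W_i(z)=2^{3r-1}+\sigma_K\big(H_z(\Phi(\hat g_K,x_{K+1}))-2^{3r-1}\big).\tag{4}$$
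The circuit computes the *flags* $f=\mathbf 1\{e<2^{R_z}\}$ and $f_v=\mathbf 1\{d_v<W_v(z)\}$ for each member $v$.

Only a constant number of selections, additions and comparisons involve numbers whose length depends on $r$. So $|\Gamma|$ is $O(r)$ plus a polynomial in the size of the tower. By the assumption on $r$, this is $O(r)$.

**The observations.** Apply Lemma 2 to $\Gamma$ and $r$, and add the committee. A member $v$ of level $k$ observes all public agents and all members of lower level. She also observes the pairs that represent:

- the parameters and the flags $f$ and $f_v$;
- the dials of all members of lower level;
- the blocks $x_{>k}$ and the guess $g_k$, if she is a tester.

The network is acyclic and has $O(r)$ agents. The parameters are inputs of $\Gamma$, so neither the network nor $\beta_0,\beta_1$ depends on the values that we now choose for them.

**Calibration.** Put $\pi_{\theta z}=2^{R_z}\mathbb P_\theta(z)^r$. For $1\le k\le K+1$, define
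$$\Psi_k(\rho)=\frac{\beta_1}{\beta_0}L_1^{2k-1}\cdot\frac{\pi_{11}\rho+\pi_{10}}{\pi_{01}\rho+\pi_{00}}.$$
This function is strictly increasing, because $\pi_{11}\pi_{00}/(\pi_{10}\pi_{01})=\Lambda^r>1$. The factor in front lies in $[1,\kappa]$. Also $\pi_{00},\pi_{11}\in[1,2)$ and $\pi_{01},\pi_{10}\le2\gamma^r$. Hence every $\Psi_k$ satisfies (1).

In particular, $\Psi_k(1/D)\le4\kappa/D\le\omega L_0$ and $\Psi_k(D)\ge D/(4\kappa)\ge\omega L_1$. Apply Lemma 1(a) to $c_j=\Psi_k(j/B)$ for $j\ge1$. It yields an integer $A_k$ with
$$2^{\ell+1}\le A_k<BD,\qquad \alpha\big(\Psi_k(A_k/B)\big)\ne\alpha\big(\Psi_k((A_k+1)/B)\big).\tag{5}$$
Taking $\Psi=\Psi_{K+1}$ and $A=A_{K+1}$ proves (a) and (c).

The *chosen parameters* are these $A_1,\dots,A_K$ and the given table $H$. With these values, every weight is at least $1$ and at most the number of values of the corresponding dial. Exactly $W_v(z)$ values of $d_v$ therefore give $f_v=1$, and $d_v=0$ is always one of them.

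### B.3. Bayesian Posteriors of the Committee

Call a member $v$ *ready* in a signal profile if all of the following hold:

- $\mathcal E$ occurs and the parameters have their chosen values;
- $f=f_v=1$ and $s_v=1$;
- every member of lower level has signal $1$ and dial $0$.

If $v$ is ready, so is every member of lower level, since a zero dial forces its flag to equal $1$. By Lemma 2(b), the history of $v$ at any time $\tau\ge2$ shows whether she is ready.

At time one, a ready member knows the signals of her neighbors. Each observed pair contributes one zero and one $1$, and all the other signals she knows are prescribed. So her actions at times zero and one are the same in all profiles in which she is ready, and they are efficiently computable. The *script* of tester $(k,\varepsilon)$ consists of these two actions, followed by $\alpha(\Psi_k((A_k+\varepsilon)/B))$ forever.

**Lemma 4 (Posteriors).** *Let $v$ be a member of level $k$, let $\tau\ge2$, and put $J=\min\{\tau-2,k-1\}$. In every profile in which $v$ is ready and guesses $1,\dots,J$ are correct, $o_{v,\tau}=\Psi_k(\rho)$, where $\rho$ is as follows.*

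| | $\tau\le k$ | $\tau\ge k+1$ |
|---|---|---|
| $v=(k,\varepsilon)$ | $(A_k+\varepsilon)/B$ | $(A_k+\varepsilon+S_k(x_{>k})-g_k)/B$ |
| $v=i$ | $1$ | $\rho_H$ |

*Proof.* We use induction on $k$.

**Step 1: what the lower levels reveal.** Consider any profile in which $v$ is ready. We claim that all testers of lower level follow their scripts before time $\tau$ if and only if guesses $1,\dots,J$ are correct. For $k=1$ this is vacuous. These testers are ready, so only times from two onward matter.

Suppose that these guesses are correct. Take a tester of level $j<k$ and a time $2\le\tau'<\tau$. Since $\min\{\tau'-2,j-1\}\le J$, the induction hypothesis applies to her. If $\tau'\le j$, she follows her script. If $\tau'\ge j+1$, then $j\le J$, so $g_j=S_j$ and she again follows it.

Conversely, let $j\le J$ be the first incorrect guess. The induction hypothesis applies to both testers of level $j$ at time $j+1<\tau$. Their odds are $\Psi_j((A_j+\varepsilon+\Delta)/B)$, where $\Delta=S_j-g_j$ is a nonzero integer with $|\Delta|<2^{\ell+1}\le A_j$. By (5) and Lemma 1(b), one of them deviates.

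**Step 2: the information set.** Now take a profile as in the statement. Let $X$ be the set of all $(x,g)$ in which guesses $1,\dots,J$ are correct and, if $v$ is a tester, $x_{>k}$ and $g_k$ have the values she observes. Her own past actions are functions of her other observations. By Step 1, the profiles that give her the same history are therefore exactly those in which she is ready and $(x,g)\in X$.

We sum over these profiles using Lemma 2(c). Given $z$ and $(x,g)$, there are $2^{R_z}$ choices of $e$ and $W_v(z)$ choices of $d_v$. The parameters and the dials of lower levels are fixed. The remaining dials are free and contribute a constant factor. Exactly $2k-1$ signals of members are known to equal $1$, and the other members' signals are unconstrained.

The joint probability of $\theta$ and her history is thus proportional to
$$\beta_\theta\,\mathbb P_\theta(1)^{2k-1}\sum_{z\in\{0,1\}}\pi_{\theta z}\,\mathbb E_X[W_v(z)],$$
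where $\mathbb E_X$ is the uniform average over $X$. It follows that
$$o_{v,\tau}=\Psi_k\big(\mathbb E_X[W_v(1)]\,/\,\mathbb E_X[W_v(0)]\big).$$

**Step 3: the averages.** If $\tau\le k$, then $k\ge2$ and $J\le k-2$, so $X$ does not constrain $g_{k-1}$. Flipping the top bit of $g_{k-1}$ is a bijection of $X$. It reverses $\sigma_{k-1}$ and changes nothing else in the weights of $v$. The signed terms in (3) and (4) therefore average to zero. This gives the first column.

If $\tau\ge k+1$, then $J=k-1$. Throughout $X$ we have $\sigma_{k-1}=+1$ and $\hat g_{k-1}=S_{k-1}(x_{\ge k})$. Every choice of $x_1,\dots,x_k$ has the same number of extensions to $X$, so $x_k$ is uniform. For a tester, the average of $2^mF_k$ is then $S_k(x_{>k})$. For agent $i$, the average of $W_i(z)$ is $2^{-m}\sum_\phi Z_\phi H_z(\phi)$. This gives the second column. ∎

To prove Proposition 1(b), take a profile in which $i$ is ready and all guesses are correct. One exists: choose any $x$ and $z$, the correct guesses, the chosen parameters, $e=0$ and zero dials, and give every member signal $1$. Lemma 4 gives (2) at time $K+2$.

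The resulting history of $i$ can be written down without knowing the guesses. The public agents follow their scripts, and so do the testers, by Step 1. The wires she observes have known values. Her own actions at times zero and one are known, and by Lemma 4 she plays $\alpha(\Psi(1))$ at times $2,\dots,K+1$. This proves the proposition. ∎

## Appendix C: Proofs of Theorems 1 and 2

Theorem 4 gives the upper bounds. For hardness at a fixed time $t$, use the tower of Lemma 3(a) with $K=t-2$. For PSPACE-hardness, use the tower of Lemma 3(b) and set $t=K+2$. In both cases apply Proposition 1. It remains to choose the table $H$.

**Theorem 1.** The YES instances are those with $Z_1>Z_0$. Take
$$H_0\equiv B,\qquad H_1(1)=A+2^m,\qquad H_1(0)=A-2^m,\qquad H_1(\bot)=A,$$
and the benchmark $c=\Psi(A/B)$. Then $\rho_H=(A+Z_1-Z_0)/B$.

In the NO case, $o_{i,t}\le c$. In the YES case, $o_{i,t}\ge\Psi((A+1)/B)>c$, and Proposition 1(c) together with Fact 1 gives $\alpha(o_{i,t})\ne\alpha(c)$. ∎

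**Theorem 2(a).** Run the machine $\nu$ times independently. Output $b$ if all runs output $b$, and $\bot$ otherwise. In the tower of this new machine, the correct answer $b$ satisfies $Z_b\ge\max\{1,2^\nu Z_{1-b}\}$.

Take $H_z(\phi)=2^{2r}$ if $\phi=z$, and $H_z(\phi)=1$ otherwise. Then
$$\frac{\sum_\phi Z_\phi H_{1-b}(\phi)}{\sum_\phi Z_\phi H_b(\phi)}\le2^{-\nu}+2^{m-2r}.$$
By (1), the odds of state $1-b$ against state $b$ are at most $2\kappa(2^{-\nu}+2^{m-2r}+\gamma^r)$. Since $K$ is fixed, $\kappa$ is constant. Suitable $\nu$ and $r$ make this bound smaller than any prescribed positive constant. ∎

**Theorem 2(b) and (c).** The YES instances are those with $Z_1>0$. Take
$$H_0\equiv2^r,\qquad H_1(1)=2^{2r},\qquad H_1(0)=H_1(\bot)=1.$$
Then $\rho_H=2^{-r}$ in the NO case and $\rho_H\ge2^{r-m}$ in the YES case.

For $r\ge2m$, (1) bounds the odds of the wrong state by $2\kappa(2^{-r/2}+\gamma^r)$. We have $\log\kappa=O(K+1)$. Taking $r$ at least a large constant times $K+1$ makes the bound $\exp(-\Omega(r))$, and smaller than any prescribed positive constant. Since $n=O(r)$, it is at most $\delta_n$ for some $\eta>0$ that depends only on the environment. ∎

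## Appendix D: Proof of Theorem 3

Start with an instance $(\mathcal G,i,t,h_{i,t})$ from Appendix C, with $n$ agents. We use the fact that an agent's history at time $\tau$ depends only on the signals within distance $\tau$ of her.

### D.1. Agents Without Signals

Build an undirected graph with an agent $[v,j,k]$ in layer $k$ for each $v\in\mathcal G$ and $0\le j\le k\le t$. Agent $[v,0,0]$ receives $s_v$, and the others receive no signal. For each $j<k$, join $[v,j,k]$ to $[v,j,k-1]$, and join $[v,k,k]$ to $[v',j,k-1]$ for all $v'\in\mathcal N_v$.

We claim that at time $k$, agent $[v,j,k]$ plays $a_{v,j}$ and agent $[v,k,k]$ has odds $o_{v,k}$. This is clear for $k=0$. An agent in layer $k$ plays $\alpha(\omega)$ at all times before $k$. So her only informative observations at time $k$ are the latest actions of her neighbors in layer $k-1$.

By induction, for $[v,k,k]$ these observations are equivalent to $h_{v,k}$, because $a_{v,0}$ reveals $s_v$. For $[v,j,k]$ with $j<k$, they consist of $a_{v,j}$ alone. Her posterior is then an average of posteriors at which that action is chosen, so she chooses it too, by Fact 1.

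The history of $i'=[i,t,t]$ is computable from $h_{i,t}$, and her odds are $o_{i,t}$. The new graph has $O(nt^2)$ agents. This proves (a). ∎

### D.2. I.I.D. Signals and Revealed Beliefs

To the graph just built, add a path $w_1,\dots,w_{t-1}$ of agents without signals, with $w_k$ in layer $k$. Join $w_{t-1}$ to $i'$. Join $w_1$ to $n_0$ new agents in layer zero, who receive signals. Call the result $\mathcal G'$. If the new signals are all zero, the path relays the odds $\omega L_0^{n_0}$, and $i'$ has odds $L_0^{n_0}o_{i,t}$ at time $t$.

Next, for $2\le k\le t$, add a *hub* $\chi_k$ in layer $k$. Join it to all agents of $\mathcal G'$ in layers $k-1$ and $k$, and join consecutive hubs. Let $E$ be the set of all agents outside layer zero, and give each of them a signal. The resulting graph is connected and has i.i.d. signals. Write $\mathcal B(v,\tau)$ for the ball of radius $\tau$ around $v$ in this graph.

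**Fact 2.** $o_{v,\tau}=\omega L_1^{|\mathcal B(v,\tau)|}$ if and only if all signals in $\mathcal B(v,\tau)$ equal $1$.

Her posterior is a positively weighted average of the posteriors given each configuration of the ball that she considers possible, including the true one. The all-ones configuration uniquely maximizes this posterior, which proves "only if". Conversely, suppose that all these signals equal $1$. By induction on $\tau$, her neighbors' previous reports are maximal, and so they certify the entire ball.

**Fact 3.** Suppose that all signals in $E$ equal $1$. At time $k$, an agent $v$ of $\mathcal G'$ in layer $k$ has the odds she would have in $\mathcal G'$, multiplied by $L_1^{|\mathcal B(v,k)\cap E|}$.

This is immediate for $k\le1$. Let $k\ge2$ and use induction. Each neighbor of $v$ in a layer at least $k$ has her ball of radius $k-1$ inside $E$. By Fact 2, her report at time $k-1$ certifies that this ball holds only ones.

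One such neighbor is $\chi_k$, whose ball of radius $k-1$ contains all agents in layers $1,\dots,2k-2$. It therefore contains $\mathcal B(v',k-1)\cap E$ for every neighbor $v'$ of $v$ in layer $k-1$. Thus the history of $v$ certifies that all signals in $\mathcal B(v,k)\cap E$ equal $1$.

In any profile with this property, setting the rest of $E$ to $1$ leaves her history unchanged. None of her neighbors in layer $k-1$ is a hub. By induction, their odds at time $k-1$ are known multiples of their odds in $\mathcal G'$. All other entries of her history depend only on signals in $E$. Her information is therefore exactly her information in $\mathcal G'$, together with the ones in $\mathcal B(v,k)\cap E$. Conditional independence proves Fact 3.

Since $t\ge2$, the ball $\mathcal B(i',t)$ contains $E$. Give $E$ all ones, and give the $n_0$ new agents all zeros. Facts 2 and 3 let us compute the history of $i'$ from $h_{i,t}$, and
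$$o_{i',t}=L_0^{n_0}L_1^{|E|}\,o_{i,t}.$$
The size of $E$ does not depend on $n_0$. Choose $n_0=O(|E|)$ so that $L_0^{n_0}L_1^{|E|}\in(L_0,1]$.

For GROUP-DECISION, multiply the benchmark by this factor. For GAP-BELIEF, the odds change by a bounded factor, which the estimates in Appendix C absorb. The graph has $O(nt^2)$ agents. This proves (b). ∎
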